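# ASYMPTOTIC POWER OF THE BAI–SARANADASA TEST: A SHORT PROOF BY COUPLING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bai and Saranadasa (1996) obtained the asymptotic power of their high dimensional two-sample test in a linear model with independent factors and bounded fourth moments. They assumed a common covariance matrix whose largest eigenvalue is negligible relative to its Frobenius norm. We give a short, self-contained proof of their theorem. The numerator of the statistic is treated by coupling each factor of the mean difference to a normal variable, and the denominator by an exact identity for the centered Gram matrix. One orthogonality inequality controls the errors in both steps, and the only central limit theorem used is Lyapunov's for independent real variables. Provided both sample sizes diverge, the power formula holds uniformly in the mean difference, with no restriction on the ratio of dimension to sample size.

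*Key words and phrases:* Gram matrix, high dimensional data, power function, quadratic form, quantile coupling, two-sample test.

## 1. Introduction

When the number of variables is comparable to the number of observations, Hotelling's $T^2$ test may lose much of its power or cease to be defined. Following Dempster (1958), Bai and Saranadasa (1996) compared two sample means by their Euclidean distance. Their main result, Theorem 4.1 of that paper, gives the asymptotic power of the resulting test without assuming normality. Our purpose is to prove it by elementary means.

The theorem has two difficulties. The first is the asymptotic normality of a quadratic form in the sample means. The original proof constructs a martingale indexed by both factors and observations, and leaves its fourth moment and conditional variance conditions to the reader. Chen and Qin (2010) used the martingale method for a modified statistic and removed the explicit restriction on the dimension. Another line of work compares the statistic with its Gaussian counterpart; see Xu, Zhang and Wu (2014), Zhang, Guo, Zhou and Cheng (2020), Wang and Xu (2022) and Wang (2026). For example, the first of these papers uses a normal comparison of Stein type, and the last specializes a general comparison theorem for polynomials. These works go beyond ours in several directions, including rates of convergence and unequal covariance matrices.

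The second difficulty is the consistency of the variance estimator, which a Gaussian comparison for the numerator does not supply. The estimator is a difference of two quartic polynomials in the data, each of which may be much larger than the difference. The original proof expands them in the factors and splits one of the resulting terms into five further sums.

We deal with the first difficulty by observing that averaging over the sample has already made each factor nearly normal. The factors can therefore be replaced by normal variables all at once, at a small cost in mean square. For the second, we pass to the Gram matrix, where the large terms cancel identically. The proof needs no martingale, conditional variance estimate, smoothing argument or enumeration of eighth order products.

The devices are classical. The orthogonality argument goes back to Hoeffding (1948). Quantile coupling and the associated metrics appear in Mallows (1972) and Bickel and Freedman (1981), and Dehling and Mikosch (1994) applied such a coupling to degenerate $U$-statistics. Independent scalar couplings, obtained from a strong approximation theorem, are also used by Liu, Yan and Wang (2026) for tests of pricing restrictions. Estimation of $\mathrm{tr}\,\Sigma^2$ from inner products of distinct observations is familiar from Chen and Qin (2010), and Wang (2027) writes a Gaussian version of the estimator in terms of centered Gram eigenvalues. Our contribution is the short proof obtained by combining these ideas.

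Section 2 describes the test and proves the orthogonality inequality. Section 3 treats the numerator and the denominator, and Section 4 derives the power. These three sections contain the whole proof. Section 5 discusses the tests of Dempster and Hotelling, and the Appendix shows that independence of the factors can be replaced by moment conditions.

## 2. The Test and a Moment Inequality

Let $N=N_1+N_2$, $n=N-2$ and $\tau=N_1^{-1}+N_2^{-1}$. We number the two samples consecutively, so that
$$x_i=\mu_1+e_i\quad(1\le i\le N_1),\qquad x_i=\mu_2+e_i\quad(N_1<i\le N).$$
Put $\mu=\mu_1-\mu_2\in\mathbb R^p$. We write $\|\cdot\|$ for the Euclidean norm of a vector or the Frobenius norm of a matrix, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. All parameters and distributions may vary with $n$, except the constant $K$ below and the level $\alpha\in(0,1)$. Our conditions are as follows.

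(a) $e_i=\Gamma z_i$, where $\Gamma$ is $p\times m$, $m\le\infty$, and $\Gamma\Gamma'=\Sigma\ne0$. The $z_i$ are i.i.d. Their components are independent, with mean $0$, variance $1$ and fourth moments at most $K$.

(b) $\min(N_1,N_2)\to\infty$, that is, $\tau\to0$.

(c) The largest eigenvalue of $\Sigma$ satisfies $\lambda_{\max}=o(\sqrt{\mathrm{tr}\,\Sigma^2})$.

Let $\bar x_1,\bar x_2$ be the sample means and $S$ the pooled sample covariance matrix, with divisor $n$. Define
$$B_n^2=\frac{n^2}{(n+2)(n-1)}\Big(\mathrm{tr}\,S^2-\frac1n(\mathrm{tr}\,S)^2\Big),\qquad
Z=\frac{\tau^{-1}\|\bar x_1-\bar x_2\|^2-\mathrm{tr}\,S}{\sqrt{2(n+1)/n}\;B_n},\tag{2.1}$$
with $Z=0$, say, if $B_n=0$. The test rejects $H_0:\mu=0$ when $Z>\xi_\alpha=\Phi^{-1}(1-\alpha)$, where $\Phi$ is the standard normal distribution function. Its power is denoted by $\beta_{\rm BS}(\mu)$.

Multiplying the data by a positive constant does not affect $Z$, the conditions, or $\|\mu\|^2/\sqrt{\mathrm{tr}\,\Sigma^2}$. In the lemmas and proofs we therefore assume that
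$$\mathrm{tr}\,\Sigma^2=\|\Gamma'\Gamma\|^2=1.\tag{2.2}$$
Condition (c) then reads $\lambda_{\max}\to0$.

**Lemma 2.1.** *Let $Y_1,\dots,Y_d$ be independent. Let $h_{kl}=h_{lk}$ be a real function of $(Y_k,Y_l)$, with $Eh_{kk}=0$, $E(h_{kl}\mid Y_l)=0$ for all $k\ne l$, and $Eh_{kl}^2\le b$ for all $k,l$. Then, for every real matrix $C=(c_{kl})$,*
$$E\Big(\sum_{k,l}c_{kl}h_{kl}\Big)^2\le2b\|C\|^2 .$$

**Proof.** If $\{k,l\}\ne\{r,s\}$, some index lies in just one of the two sets. Integrating first over the variable with that index gives $Eh_{kl}h_{rs}=0$. The left side is thus at most $b\sum_kc_{kk}^2+b\sum_{k<l}(c_{kl}+c_{lk})^2\le2b\|C\|^2$. $\square$

As a first application, take $h_{kl}=z_{1k}z_{1l}-\delta_{kl}$, $b=K\ge1$ and $C=\Gamma'A\Gamma$, where $A$ is a nonnegative definite $p\times p$ matrix. Since $\|C\|\le\mathrm{tr}\,C=\mathrm{tr}(A\Sigma)$, we get
$$\mathrm{Var}(e_1'Ae_1)\le2K\,\mathrm{tr}(A\Sigma A\Sigma),\qquad E(e_1'Ae_1)^2\le3K\{\mathrm{tr}(A\Sigma)\}^2.\tag{2.3}$$

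**Remark 2.1.** The case $m=\infty$ follows by truncation. Lemma 2.1 with $C=cc'$ gives $E(c'z_1)^4\le3K\|c\|^4$ for finitely supported $c$. The rows of $\Gamma$ are square summable, so the series $\Gamma z_1$ converges in $L^4$. The same holds for any vector of independent standardized variables with bounded fourth moments. Hence (2.3), and (3.2) below, pass to the limit from finitely many columns of $\Gamma$.

## 3. Asymptotics of the Numerator and the Denominator

Set $a_i=\tau^{-1/2}/N_1$ in the first sample and $a_i=-\tau^{-1/2}/N_2$ in the second. Then $\sum a_i^2=1$ and $\sum a_i^4\le\max a_i^2\le\tau$. Moreover,
$$\tau^{-1/2}(\bar x_1-\bar x_2)=\theta+W,\qquad\theta=\tau^{-1/2}\mu,\qquad W=\sum_ia_ie_i,\tag{3.1}$$
where $W$ has mean zero and covariance matrix $\Sigma$.

**Lemma 3.1.** *Under (a)–(c) and (2.2), $\|W\|^2-\mathrm{tr}\,\Sigma\to\mathcal N(0,2)$ in distribution.*

**Proof.** We have $W=\Gamma w$, where $w=\sum_ia_iz_i$ has independent components $w_k$ with mean $0$ and variance $1$. Let $Q_k$ be the quantile function of $w_k$. Only the law of $w$ matters, so we may take
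$$w_k=Q_k(U_k),\qquad g_k=\Phi^{-1}(U_k),$$
with $U_1,U_2,\dots$ independent and uniform on $(0,1)$.

We claim that $\varepsilon_n:=\sup_k\|w_k-g_k\|_4\to0$. It suffices to consider an arbitrary sequence $k=k(n)$. Since $\sum_iE(a_iz_{ik})^4\le K\tau\to0$, Lyapunov's theorem gives $w_k\to\mathcal N(0,1)$ in distribution. Hence $Q_k\to\Phi^{-1}$ pointwise on $(0,1)$. Also,
$$\int_0^1Q_k^4=Ew_k^4=3+(Ez_{1k}^4-3)\sum_ia_i^4\;\to\;3=\int_0^1(\Phi^{-1})^4 .$$
Fatou's lemma, applied to $8Q_k^4+8(\Phi^{-1})^4-(Q_k-\Phi^{-1})^4\ge0$, yields $\int_0^1(Q_k-\Phi^{-1})^4\to0$. This proves the claim.

Now use Lemma 2.1 with $Y_k=U_k$, $C=\Gamma'\Gamma$ and $h_{kl}=w_kw_l-g_kg_l$. By the Cauchy–Schwarz inequality and $2\|g_k\|_4<3$,
$$\|h_{kl}\|_2\le\|w_k-g_k\|_4\|w_l\|_4+\|g_k\|_4\|w_l-g_l\|_4\le\varepsilon_n(\varepsilon_n+3)$$
for all $k,l$. Therefore
$$E\big(\|\Gamma w\|^2-\|\Gamma g\|^2\big)^2\le2\varepsilon_n^2(\varepsilon_n+3)^2\to0.\tag{3.2}$$

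Finally, $\Gamma g\sim\mathcal N_p(0,\Sigma)$. Thus $\|\Gamma g\|^2-\mathrm{tr}\,\Sigma$ is distributed as $\sum_j\lambda_j(\eta_j^2-1)$, where the $\lambda_j$ are the eigenvalues of $\Sigma$ and the $\eta_j$ are independent standard normal variables. This sum has variance $2$, and $\sum_j\lambda_j^4\le\lambda_{\max}^2\to0$. Lyapunov's theorem shows that it tends to $\mathcal N(0,2)$. $\square$

The next lemma handles both of the estimated quantities in (2.1).

**Lemma 3.2.** *Under (a), (b) and (2.2), $\mathrm{tr}\,S-\mathrm{tr}\,\Sigma=O_p(n^{-1/2})$ and $B_n^2=1+O_p(n^{-1/2})$.*

**Proof.** Let $X$ be the $N\times p$ matrix with rows $e_i'$, and let $u_1,u_2\in\mathbb R^N$ be the indicator vectors of the two samples, scaled to unit length. Put
$$R=u_1u_1'+u_2u_2',\qquad P=I_N-R,\qquad t=\mathrm{tr}\,\Sigma,\qquad H=XX'-tI_N .$$
Then $P$ is an orthogonal projection of rank $n$, $nS=X'PX$, and $PXX'P=PHP+tP$. Consequently,
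$$n\,\mathrm{tr}\,S=\mathrm{tr}(PH)+nt,\qquad n^2\,\mathrm{tr}\,S^2=\|PHP\|^2+2t\,\mathrm{tr}(PH)+nt^2 .$$
On substitution in (2.1), the terms containing $t$ cancel:
$$(n+2)(n-1)B_n^2=\|PHP\|^2-n^{-1}\{\mathrm{tr}(PH)\}^2.\tag{3.3}$$

The entries of $H$ satisfy the assumptions of Lemma 2.1 with $Y_i=e_i$ and $b=2K$. Indeed, $EH_{ij}^2=\mathrm{tr}\,\Sigma^2=1$ for $i\ne j$, and $EH_{ii}^2\le2K$ by (2.3). Applying that lemma to $\mathrm{tr}(PH)$ and to each coordinate of $Hu_j$, we obtain
$$E\{\mathrm{tr}(PH)\}^2\le4Kn,\qquad E\|Hu_j\|^2\le4KN .$$
The first bound proves the assertion about $\mathrm{tr}\,S$, and shows that the last term of (3.3) is $O_p(1)$. The second gives
$$0\le\|H\|^2-\|PHP\|^2=\|HR\|^2+\|RHP\|^2\le2\|Hu_1\|^2+2\|Hu_2\|^2=O_p(N).$$
Since also $\sum_iH_{ii}^2=O_p(N)$, identity (3.3) becomes
$$(n+2)(n-1)B_n^2=\sum_{i\ne j}(e_i'e_j)^2+O_p(N).\tag{3.4}$$

The sum in (3.4) has mean $N(N-1)$. Using (2.3) first conditionally on $e_2$ with $A=e_2e_2'$, and then with $A=\Sigma$, we find
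$$E(e_1'e_2)^4\le3K\,E(e_2'\Sigma e_2)^2\le9K^2 .$$
Two summands are independent unless they share an index, and at most $4N^3$ ordered pairs of summands do so. The variance of the sum is therefore at most $36K^2N^3$. By Chebyshev's inequality, the right side of (3.4) equals $N(N-1)+O_p(N^{3/2})$, as required. $\square$

## 4. Asymptotic Power of the Test

The two lemmas now give the main result.

**Theorem 4.1.** *Assume (a)–(c). Then $Z\to\mathcal N(0,1)$ in distribution under $H_0$, and*
$$\sup_{\mu\in\mathbb R^p}\Big|\beta_{\rm BS}(\mu)-\Phi\Big(-\xi_\alpha+\frac{\|\mu\|^2}{\tau\sqrt{2\,\mathrm{tr}\,\Sigma^2}}\Big)\Big|\to0.\tag{4.1}$$
*If in addition $N_1/N\to\kappa\in(0,1)$, then*
$$\sup_{\mu\in\mathbb R^p}\Big|\beta_{\rm BS}(\mu)-\Phi\Big(-\xi_\alpha+\frac{n\kappa(1-\kappa)\|\mu\|^2}{\sqrt{2\,\mathrm{tr}\,\Sigma^2}}\Big)\Big|\to0.\tag{4.2}$$

**Remark 4.1.** This contains Theorem 4.1 and the null limit (4.5) of Bai and Saranadasa (1996). Their factors have fourth moment $3+\Delta$, a finite constant, which serves as $K$. Their further assumptions $p/n\to y>0$ and $\mu'\Sigma\mu=o(\tau\,\mathrm{tr}\,\Sigma^2)$ are not needed.

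**Proof.** Take any sequence $\mu=\mu(n)$ and put $d_n=\|\theta\|^2/\sqrt2$. Since $E(\theta'W)^2\le\lambda_{\max}\|\theta\|^2$, we have $\theta'W=o_p(1+d_n)$. By (3.1) and Lemma 3.2,
$$Z=(1+o_p(1))\Big\{\frac{\|W\|^2-\mathrm{tr}\,\Sigma}{\sqrt2}+d_n+o_p(1+d_n)\Big\}.\tag{4.3}$$
For $\mu=0$, Lemma 3.1 gives the null limit.

In general, every subsequence has a further subsequence along which $d_n\to d\in[0,\infty]$. Along it, (4.3) and Lemma 3.1 show that $Z\to\mathcal N(d,1)$ in distribution if $d<\infty$, and that $Z\to\infty$ in probability if $d=\infty$. In both cases $\beta_{\rm BS}(\mu)\to\Phi(-\xi_\alpha+d)$. This is also the limit of $\Phi(-\xi_\alpha+c_nd_n)$ whenever $c_n\to1$. Thus, along the full sequence,
$$\beta_{\rm BS}(\mu)-\Phi(-\xi_\alpha+c_nd_n)\to0 .$$
The convergence is uniform because $\mu(n)$ was arbitrary. The choices $c_n=1$ and $c_n=\tau n\kappa(1-\kappa)$ give (4.1) and (4.2). $\square$

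## 5. Discussions

The original proof uses the bound on $p/n$ to discard the sample means from the variance estimator, through the relation $\mathrm{tr}\,\Sigma/N_j=o(\sqrt{\mathrm{tr}\,\Sigma^2})$. In Lemma 3.2 we subtract $tI_N$ first and remove the projection afterwards. The size of $\mathrm{tr}\,\Sigma$ then plays no part, so the dimension never enters.

Bai and Saranadasa compared their test with two others. For completeness we recover the two power formulas used in that comparison.

*Dempster's test.* Suppose that $r=(\mathrm{tr}\,\Sigma)^2/\mathrm{tr}\,\Sigma^2$ is known. This test rejects when
$$\tau^{-1}\|\bar x_1-\bar x_2\|^2>F_\alpha(r,nr)\,\mathrm{tr}\,S,$$
where $F_\alpha$ denotes the upper $\alpha$ point of the $F$ distribution. Assume (a)–(c) and (2.2). Then $\sqrt r=\mathrm{tr}\,\Sigma\ge1/\lambda_{\max}\to\infty$, and the normal limit of the $\chi^2$ distribution gives $F_\alpha(r,nr)=1+\sqrt{2/r}\,(\xi_\alpha+o(1))$. By Lemma 3.2, both $\mathrm{tr}\,S/\sqrt r$ and $B_n$ tend to $1$ in probability. Outside an event of vanishing probability, the rejection rule is therefore $Z>\xi_\alpha+o_p(1)$. The proof of Theorem 4.1 applies unchanged, so Dempster's test has the same asymptotic power. This recovers their Theorem 3.1.

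*Hotelling's test.* Suppose that the data are normal, $\Sigma$ is nonsingular, $p/n\to y\in(0,1)$, $N_1/N\to\kappa\in(0,1)$ and $\rho=\mu'\Sigma^{-1}\mu\to0$. Put $q=n-p+1$ and $\nu=\rho/\tau=o(n)$. The classical distribution theory (Anderson (2003), Chapter 5) states that $F=qT^2/(np)$ is distributed as $\{\chi_p^2(\nu)/p\}/\{\chi_q^2/q\}$, with independent numerator and denominator. Expanding the square in the noncentral variable gives $\chi^2_p(\nu)=\chi^2_p+\nu+O_p(\sqrt\nu)$. Hence
$$\sqrt{ny(1-y)/2}\,\big(F-1-\nu/p\big)\to\mathcal N(0,1)$$
in distribution. The case $\nu=0$ locates the critical value. Since $\nu/p=(1+o(1))\kappa(1-\kappa)\rho/y$, the power is
$$\Phi\Big(-\xi_\alpha+\sqrt{\frac{n(1-y)}{2y}}\,\kappa(1-\kappa)\rho\Big)+o(1),$$
which is their Theorem 2.1.

## Appendix. Factors with Dependent Components

Besides independence of the components, Bai and Saranadasa list conditions on mixed moments:

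- $Ez_{1k}z_{1l}z_{1r}z_{1s}=0$ if some index occurs exactly once;
- $Ez_{1k}^2z_{1l}^2=1$ for $k\ne l$.

Later authors often keep conditions of this kind and drop independence. We show that Theorem 4.1 remains true when these two conditions, together with $\mathrm{Var}(z_1)=I_m$, replace independence of the components in (a).

The variables $z_{1k}z_{1l}-\delta_{kl}$, $k\le l$, are still orthogonal, with second moments at most $K$. Hence (2.3) still holds. Lemma 3.2 uses the factor model only through (2.3), so only Lemma 3.1 needs another proof. We use the differential equation method of Stein (1972) and Tikhomirov (1980).

**Lemma A.1.** *Let the $e_i$ be i.i.d. with mean zero and covariance matrix $\Sigma$, and suppose that (2.3) holds for all nonnegative definite $A$, with a fixed $K\ge1$. Under (b), (c) and (2.2), $\|W\|^2-\mathrm{tr}\,\Sigma\to\mathcal N(0,2)$ in distribution.*

**Proof.** Let $L=\sum_{j\ne k}a_ja_ke_j'e_k$. The difference $\|W\|^2-\mathrm{tr}\,\Sigma-L=\sum_ja_j^2(\|e_j\|^2-\mathrm{tr}\,\Sigma)$ has mean square at most $2K\tau$, so it is enough to treat $L$. Put
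$$W_j=W-a_je_j,\qquad D_j=2a_je_j'W_j,\qquad V_j=W_j'\Sigma W_j .$$
Then $\sum_jD_j=2L$, and $L-D_j$ does not involve $e_j$. Given all the errors except $e_j$, the variable $D_j$ has mean zero and variance $4a_j^2V_j$.

Apply Lemma 2.1 with $h_{kl}=e_k'\Sigma e_l-\delta_{kl}$, $C=(a_ka_l)_{k,l\ne j}$ and $b=2K\,\mathrm{tr}\,\Sigma^4\le2K\lambda_{\max}^2$. Since $EV_j=1-a_j^2$, it gives
$$E(V_j-1)^2\le4K\lambda_{\max}^2+\tau^2\to0 .$$
By (2.3) with $A=W_jW_j'$, we also have $ED_j^4\le48Ka_j^4EV_j^2=O(a_j^4)$.

Let $\varphi(s)=E\exp(\mathrm isL)$. Uniformly in $j$ and in $s$ in a bounded interval, Taylor's formula yields
$$\begin{aligned}
E\{D_j\exp(\mathrm isL)\}&=E\big[D_j(1+\mathrm isD_j)\exp\{\mathrm is(L-D_j)\}\big]+O(|a_j|^3)\\
&=4\mathrm isa_j^2\,E\big[V_j\exp\{\mathrm is(L-D_j)\}\big]+O(|a_j|^3)\\
&=a_j^2\{4\mathrm is\varphi(s)+o(1)\}.
\end{aligned}$$
The last step holds because the expectation on the second line differs from $\varphi(s)$ by at most $E|V_j-1|+|s|E|D_j|$. Multiplying by $\mathrm i/2$ and summing over $j$, we obtain $\varphi'(s)=-2s\varphi(s)+o(1)$. Thus the derivative of $\exp(s^2)\varphi(s)$ tends to zero uniformly on bounded intervals. As $\varphi(0)=1$, it follows that $\varphi(s)\to\exp(-s^2)$, the characteristic function of $\mathcal N(0,2)$. $\square$

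## References

Anderson, T. W. (2003). *An Introduction to Multivariate Statistical Analysis*, 3rd Ed. Wiley, Hoboken.

Bai, Z. D. and Saranadasa, H. (1996). Effect of high dimension: by an example of a two sample problem. *Statist. Sinica* **6**, 311-329.

Bickel, P. J. and Freedman, D. A. (1981). Some asymptotic theory for the bootstrap. *Ann. Statist.* **9**, 1196-1217.

Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. *Ann. Statist.* **38**, 808-835.

Dehling, H. and Mikosch, T. (1994). Random quadratic forms and the bootstrap for $U$-statistics. *J. Multivariate Anal.* **51**, 392-413.

Dempster, A. P. (1958). A high dimensional two sample significance test. *Ann. Math. Statist.* **29**, 995-1010.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* **19**, 293-325.

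Liu, A., Yan, G. and Wang, Z. (2026). Adaptive tests of pricing restrictions with observed and latent factors. arXiv:2611.25549.

Mallows, C. L. (1972). A note on asymptotic joint normality. *Ann. Math. Statist.* **43**, 508-515.

Stein, C. (1972). A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. *Proc. Sixth Berkeley Symp. Math. Statist. Probab.* **2**, 583-602.

Tikhomirov, A. N. (1980). On the convergence rate in the central limit theorem for weakly dependent random variables. *Theory Probab. Appl.* **25**, 790-809.

Wang, P. (2026). Two-sample Behrens–Fisher problems for high-dimensional data: noncentral normal-reference inference. arXiv:2611.14598.

Wang, P. (2027). When does covariance adjustment cost power in high-dimensional two-sample mean tests? arXiv:2612.45183.

Wang, R. and Xu, W. (2022). An approximate randomization test for the high-dimensional two-sample Behrens–Fisher problem under arbitrary covariances. *Biometrika* **109**, 1117-1132.

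Xu, M., Zhang, D. and Wu, W. B. (2014). $L^2$ asymptotics for high-dimensional data. arXiv:1405.7244.

Zhang, J.-T., Guo, J., Zhou, B. and Cheng, M.-Y. (2020). A simple two-sample test in high dimensions based on $L^2$-norm. *J. Amer. Statist. Assoc.* **115**, 1011-1027.
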